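# The Price of Retained Identifiers: A Tight $1-1/e$ Bound for Candidate Pools with Polylogarithmically Wider Beams

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recommenders often keep old identifiers fixed while the catalog grows. We ask how much this forfeits relative to re-tokenizing the whole catalog in hindsight. Quality is the expected precision of the candidate pool that a beam selects through identifier prefixes. We assume that each item's relevance to every history is fixed and revealed on arrival, and that the generator can be freely adapted.

For any population and any sequence of $n$ items chosen in advance, a randomized scheme assigns permanent $O(\log n)$-bit identifiers and attains a $1-1/e$ fraction of the hindsight optimum, up to an additive $\varepsilon$. It uses the same pool size and a beam wider by a factor $O_\varepsilon(\log^2 n)$, and it runs in quasi-polynomial time. Under uniformly random arrival order, a variant loses only the additive $\varepsilon$ on the final catalog.

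The constant $1-1/e$ is optimal, even if the width grows by a small multiple of $\sqrt n$ and a small constant fraction of identifiers may change. Some widening is necessary: with a factor $o(\log n)$, precision can tend to zero while hindsight achieves one.

## 1 Introduction

A generative recommender reaches items through the prefixes of their identifiers (Rajput et al., 2023). Items that share a prefix can enter the candidate pool through a single beam position, so a good assignment groups items wanted by the same users. When old identifiers are retained, each item must be grouped before its future companions are known. This raises two questions. How much quality does retention give up? How should new identifiers be chosen to give up no more than that?

Existing work studies retention experimentally or one update at a time. Zhu et al. (2026) report that freezing old identifiers outperforms remapping in a production system. Xu et al. (2026) select identifier changes under a migration budget. Zhao et al. (2026) retain all old identifiers and characterize, for a fixed generator and a common beam state two tokens from the end, when new identifiers can recover one target for one query. They leave the optimization of a shared map across contexts open. We study shared maps with an adapted generator, over arbitrarily many expansions, against a benchmark that is free to discard every old identifier.

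Two obstacles arise. First, the useful groups are not given. Any set of histories may turn out to be the audience of a group, and early items can fit many incompatible groupings. Second, each history has a limited pool. Grouping an item for one audience is wasteful if later items would have filled those pools anyway.

The two obstacles have different prices. For fixed relevance revealed on arrival, and up to a small additive error in pool precision, the first can be paid for with beam width. A factor of order $\log^2 n$ suffices, and a factor of order $\log n$ is necessary. The second costs a $1/e$ share of the optimum in the worst case, even with far wider beams, and costs nothing under random arrival order.

Our contributions are this matching pair of bounds and the construction behind the guarantee. The guarantee assumes no embedding, metric or cluster structure, and it does not depend on the number of histories. The constant is familiar from online matching. The main work is to reach it when the groups themselves must be discovered and filled irrevocably.

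## 2 Problem Formulation

Histories $h$ follow a distribution $\pi$ on a finite set $\mathcal H$. Write $\langle f,g\rangle=\mathbb E_h f(h)g(h)$ and $\|f\|=\mathbb E_h|f(h)|$. Items $1,\dots,n$ arrive in order. Item $t$ has a relevance profile $r_t:\mathcal H\to[0,1]$, such as its click probability. An assignment $c$ maps the current items injectively into a code space $\Sigma_1\times\dots\times\Sigma_L$.

**Candidate pools.** The *prefix set* of a prefix consists of the items whose identifiers begin with it. Fix integers $1\le W\le M\le n$. A $(W,M)$-*pool* is a union of at most $W$ prefix sets that contains at most $M$ items. It models a decoder that selects $W$ prefixes and passes the items below them to an item-level ranker. The initial pool of Zhao et al. (2026), formed by all catalog children of the penultimate beam, is such a union. Define

$$
V_W(c)=\frac1M\,\mathbb E_h\max_{P\text{ a }(W,M)\text{-pool}}\ \sum_{i\in P}r_i(h).
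$$

This is the best pool precision available under $c$, whatever generator selects the prefixes. The definition also makes sense for widths of at least $M$, where every assignment is optimal. The assignment matters when the pool is larger than the beam.

**Retention and hindsight.** A *retaining scheme* knows $\pi,n,M$ and $W$. When item $t$ arrives, the scheme sees $r_t$ and issues an identifier that never changes. Write $c_T$ for its assignment after $T$ arrivals. The scheme may be randomized, and the item sequence does not depend on its coins. The benchmark is

$$
\mathrm{OPT}_W(T)=\max_c V_W(c),
$$

where $c$ ranges over all assignments of items $1,\dots,T$ in all code spaces. We evaluate the scheme at a width $W'\ge W$ and the same pool size $M$.

## 3 Retention Limits and Constructive Guarantees

We first bound what any retaining scheme can achieve, and then give a scheme that attains the limiting constant.

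### 3.1 Limits of retention

**Theorem 1 (Limits).** For every $\delta>0$ there is $\kappa>0$ such that each statement below holds for infinitely many $n$, with suitable $\pi$ and $M$. For every randomized retaining scheme, in any code space, there is a sequence with $0/1$ relevance and $\mathrm{OPT}_1(n)=1$ on which:

- **(a)** $\mathbb E\,V_{W'}(c_n)\le\delta$ for all $W'\le\kappa\ln n$.
- **(b)** $\mathbb E\,V_{W'}(c_n)\le1-1/e+\delta$ for all $W'\le\kappa M$, where $M\ge\kappa\sqrt n$. This remains true if the scheme may later change the identifiers of $\kappa n$ items.

The proof is in Appendix A. Part (b) uses a number of batches that depends only on $\delta$, and lets the scheme assign each batch jointly.

Both allowances in (b) have the largest possible order. Width $M$ makes the assignment irrelevant. Likewise, $n/\varepsilon$ identifier changes suffice to stay within $\varepsilon$ of hindsight: place new items under a reserved first token, and re-tokenize whenever the optimum has risen by more than $\varepsilon$.

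### 3.2 Guarantees for permanent identifiers

**Theorem 2 (Guarantees).** Let $1/\varepsilon\ge8$ be an integer, and put

$$
\ell=\lceil\ln(n/\varepsilon)\rceil,\qquad W'=100\,\varepsilon^{-10}\ell^2\,W.
$$

In the model of Section 2:

- **(a)** There is a randomized retaining scheme such that, for every sequence and every $T\le n$,
$$
\mathbb E\,V_{W'}(c_T)\ge(1-1/e)\,\mathrm{OPT}_W(T)-16\varepsilon.
$$
- **(b)** There is a randomized retaining scheme such that, for every set of $n$ items arriving in uniformly random order,
$$
\mathbb E\,V_{W'}(c_n)\ge\mathrm{OPT}_W(n)-19\varepsilon.
$$

Both schemes use identifiers of at most $\lceil\log_2n\rceil+\lceil\log_2M\rceil$ bits and perform $|\mathcal H|\,n^{O(\ell/\varepsilon^2)}$ operations on real numbers.

The identifiers have a conventional form. The first $L-1$ tokens name a *bucket*, and the last token names a slot in it. The guarantee is attained by giving each history its best buckets. Ordinary beam search with a calibrated generator finds them, up to a small loss.

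**Corollary 3 (Recall under beam search).** Let $p(i\mid h)$ be a target distribution on the $n$ items with $p(i\mid h)\le\bar p$. Targets that have not yet arrived count as misses. Let $R^*_W(T)$ be the largest probability that the target lies in the pool, over all assignments and all choices of a $(W,M)$-pool for each history.

Run the scheme of Theorem 2(a) with $r_i=p(i\mid\cdot)/\bar p$. Suppose the generator's prefix probabilities are proportional to the target mass of the current items below each prefix. Run catalog-constrained beam search of width $W'/\varepsilon$ to depth $L-1$. Its most probable live buckets form a pool of at most $M$ items with expected recall at least

$$
(1-1/e)\,R^*_W(T)-(16M\bar p+1)\,\varepsilon.
$$

Appendix B proves both results.

## 4 Audience-Guided Construction of Permanent Identifiers

If $M\le W'$, give each item its own bucket and set the bucket capacity to $a=1$. Each history can then take its $M$ best items, so Theorem 2 holds. From now on assume $M>W'$, and set

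$$
k=\frac{\ell}{\varepsilon^2},\quad
\gamma=\frac{\varepsilon}{24},\quad
\rho=\frac1{\varepsilon^2},\quad
q_0=\Big\lfloor\frac{\varepsilon^7M}{50\ell^2W}\Big\rfloor,\quad
q=\rho q_0,\quad
a=\lceil(1+\varepsilon)(q_0+1)\rceil .
$$

The construction runs a deterministic fractional process and rounds it as items arrive. The fractional process never sees the rounding coins.

### 4.1 Candidate audiences and fractional buckets

**Candidates.** A candidate $\sigma$ is an increasing list of at most $k$ past arrival times. It has an *audience* $f_\sigma:\mathcal H\to(0,1]$ and a weight $y_\sigma\in(0,1]$. The audience results from multiplicative updates by the listed items. We will show that a short chain of candidates tracks each hindsight group, although the scheme does not know which chain it is.

**Drafts.** Each candidate has one open fractional bucket, called a *draft*. A draft $A$ inherits the audience $f_A$ and weight $y_A$ that its candidate has when the draft opens. Item $t$ has a membership $m_{tA}\in[0,1]$ in $A$, subject to $\sum_Ay_Am_{tA}\le1$. The draft closes once its size $s_A=\sum_tm_{tA}$ reaches $q$. A candidate gains weight only by filling a draft, which keeps the waste in unfinished drafts small.

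### 4.2 Prices for pool positions

A price $\beta_t(h)\in[0,1]$ discourages grouping items for a history that is already well served. Initially $\beta_1=0$.

**Arbitrary order.** For a closed draft, define its value and volume at $h$ by

$$
v_A(h)=\frac1{s_A}\sum_tm_{tA}r_t(h),\qquad x_A(h)=\frac{y_As_Af_A(h)}M.
$$

Let $\Lambda_t(h,\theta)$ be the total volume of drafts closed by the end of step $t$ that have $v_A(h)\ge\theta$. Set

$$
\beta_{t+1}(h)=\int_0^1\varphi\big(\Lambda_t(h,\theta)\big)\,d\theta,
\qquad
\varphi(x)=\frac{e^{\min\{x,1\}}-1}{e-1}.
\tag{1}
$$

**Random order.** Write $w_t=\sum_Ay_Am_{tA}f_A$, which takes values in $[0,1]$. With $\Pi$ denoting projection onto $[0,1]$, set

$$
\beta_{t+1}(h)=\Pi\big(\beta_t(h)+\varepsilon\,(w_t(h)-M/n)\big).
\tag{2}
$$

### 4.3 From drafts to identifiers

When a draft $A$ opens, create $\rho$ empty buckets for it and activate each independently with probability $y_A$. When item $t$ arrives, let $Z_t$ be the sum of $m_{tA}/\rho$ over all active buckets, each counted with its own draft $A$.

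Using fresh randomness, the item requests at most one bucket. It chooses each active bucket of $A$ with probability

$$
\frac{m_{tA}}{\rho\max\{1,Z_t\}}.
$$

The request is granted if that bucket holds fewer than $a$ items. An item without a granted request receives a private bucket.

Buckets are numbered in order of first use, so their numbers are at most $n$. An identifier consists of the bucket number, written with a fixed number of tokens, and a slot in $\{1,\dots,a\}$.

**Algorithm 1 (Permanent identifier assignment).** Start with the candidate $\varnothing$, with $f_\varnothing\equiv\varepsilon/n$, $y_\varnothing=1$ and an empty draft. For $t=1,\dots,n$:

1. Put $g_t=r_t-\beta_t-\varepsilon$. The *gain* of candidate $\sigma$ is $\langle g_t,f_\sigma\rangle$.
2. Put $u=1$. Visit the candidates of positive gain in decreasing order of gain, with a fixed tie rule. For each one's open draft $A$, set $m_{tA}=\min\{1,u/y_A\}$ and subtract $y_Am_{tA}$ from $u$. All other memberships are zero.
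3. Issue the identifier of item $t$ by the rounding rule above.
4. Close each open draft of size at least $q$. Replace its candidate's weight by $\min\{1,(1+\gamma)y_\sigma\}$ and open a new draft.
5. For each candidate $\sigma$ of length less than $k$ present at the start of this step, create the child $\sigma t$ with an empty draft and
$$
f_{\sigma t}=\min\{1,(1+\varepsilon g_t)f_\sigma\},\qquad y_{\sigma t}=y_\sigma/n.
$$
6. Update prices by (1) for Theorem 2(a), or by (2) for Theorem 2(b).

There are at most $(n+1)^k$ candidates, each with at most $n+1$ drafts. The integral in (1) is a finite sum. This gives the stated operation count.

## 5 Related Work

**Identifier updates and beam search.** Baikalov et al. (2026) align refreshed identifiers with an existing vocabulary. Zhu et al. (2026) and Xu et al. (2026) measure or bound the disruption caused by changing identifiers. We bound the opposite cost, that of never changing them. The certificates of Zhao et al. (2026) limit every retaining assignment for one fixed generator, whereas Theorem 1 allows any generator. Zhuo et al. (2020) and Wu et al. (2025) analyze beam search on a given tree. To our knowledge, no competitive ratio against hindsight re-tokenization was previously known.

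**Irrevocable grouping.** Liberty et al. (2016) study online $k$-means with extra clusters, using Euclidean structure. Alistarh et al. (2015) analyze streaming hypergraph partitioning on inputs with hidden random clusters. Our profiles are arbitrary, and each history chooses its buckets afterwards under its own budget.

**Online allocation.** The constant $1-1/e$ and the triangular pattern in Theorem 1(b) come from Karp et al. (1990). Feldman et al. (2009) obtain the constant with free disposal. Devanur et al. (2013) do so when one decision serves several budgets, and the prices (1) follow their level-set analysis. Rule (2) follows the use of online learning for dual prices by Agrawal and Devanur (2015). In these models an arrival can be allocated on its own. Here it is useful only inside a large bucket that a history accepts as a whole.

**Online learning and covering.** The audience update is a variant of Winnow (Littlestone, 1988). Indexing experts by update times is due to Ben-David et al. (2009), and passing weight to children resembles the method of Herbster and Warmuth (1998). Multiplicative weight growth and the halving adversary in Theorem 1(a) are ideas from online set cover (Alon et al., 2009). The appendices prove the versions we need.

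## 6 Discussion and Conclusion

For pool precision with fixed, known relevance and an adapted generator, retention costs a $1/e$ share in the worst case once the beam is polylogarithmically wider, up to additive error. The loss comes from the order in which the catalog grows, since it disappears under random order.

The results are asymptotic. The width factor is too large for current deployments, and we report no experiments. The additive error is informative only when $\varepsilon$ is small relative to the optimal precision. The model does not cover changing relevance of old items or the cost of learning the generator. It remains open whether a polynomial-time scheme exists, and where between $\log n$ and $\log^2n$ the necessary width factor lies.

## Appendix A: Proofs of the Limits

We bound the expected value on a random instance, conditionally on the scheme's coins. Averaging then gives a fixed bad sequence for each randomized scheme. Since $V_{W'}$ is nondecreasing in $W'$, one sequence serves all the stated widths. We may assume that no prefix of a pool extends another, so its prefix sets are disjoint.

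### A.1 Batches commit to few lines

Choose $\eta\le\delta/7$ with $1/\eta\ge2$ an integer, and put $\zeta=2/\eta^3$. For a prime $Q$, a line of *direction* $\xi\in\mathbb F_Q$ is a set $\{(x,y)\in\mathbb F_Q^2:x+\xi y=\alpha\}$.

Items arrive in batches. Each batch has one item at each point of a strip $\mathbb F_Q\times Y$, where $\zeta$ divides $|Y|$. Every line therefore contains exactly $|Y|$ items of each batch.

At the end of a batch, sort its items lexicographically by identifier and cut them into *blocks* of $\zeta$ consecutive items. Any prefix selects an interval of this order, so it partly selects at most two blocks per batch. A line is *heavy* for a block if it contains at least $\eta\zeta$ of the block's items.

**Lemma 4.** For every block $B$, $\ \sum_{\lambda\text{ heavy for }B}|B\cap\lambda|\le(1+\eta)\zeta$.

*Proof.* Distinct lines share at most one point. Hence any $j$ lines satisfy $\sum_\lambda|B\cap\lambda|\le\zeta+j^2/2$. For $j\le2/\eta$, the right side is at most $(1+\eta)\zeta$. If there were $2/\eta$ heavy lines, their sum would be at least $2\zeta$, a contradiction. So there are fewer, and the bound applies to all of them together. ∎

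### A.2 Proof of Theorem 1(a)

**Instance.** Take $R$ batches, with $|Y|=\zeta2^R$ and $M=R|Y|$. Choose a prime $Q$ between $M^34^R/\eta$ and twice that number. Then $n=QM$ and $\ln n=O_\eta(R)$.

Histories are uniform points of $\mathbb F_Q^2$. Let $\Delta_1$ be a set of $2^R$ directions, and let $\Delta_{j+1}$ be a uniformly random half of $\Delta_j$. An item of batch $j$ is relevant to the histories on the lines through it with directions in $\Delta_j$.

In hindsight, fix a direction in $\Delta_R$ and give each line of that direction its own prefix. Every history lies on one such line, and all $M$ items on it are relevant. Thus $\mathrm{OPT}_1(n)=1$.

**Most histories use one line per prefix.** Consider only lines with directions in $\Delta_1$. Call a history *exceptional* if it lies on two distinct lines that both meet some one prefix set of size at most $M$.

Prefix sets are nested or disjoint, so there are fewer than $2n$ distinct nonempty ones. Each one of size at most $M$ meets at most $M2^R$ lines. Hence at most $n(M2^R)^2\le\eta Q^2$ histories are exceptional.

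For any other history, the relevant items of each prefix set in its pool lie on a single line through that history. They all come from batches $j$ for which that line's direction is in $\Delta_j$.

**Few commitments last.** Put $\tau=\lceil\log_2(1/\eta)\rceil$. For a block $B$ of batch $j$ and a line $\lambda$ heavy for it, call $(B,\lambda)$ *durable* if $j+\tau\le R$ and the direction of $\lambda$ lies in $\Delta_{j+\tau}$.

The blocks of batch $j$ are fixed before $\Delta_{j+1}$ is drawn. Each heavy pair is therefore durable with conditional probability at most $\eta$. By Lemma 4, the sum $N$ of $|B\cap\lambda|$ over durable pairs satisfies $\mathbb EN\le2\eta n$.

Fix a nonexceptional history, a prefix set $S$ in its pool, and the associated line. The relevant items of $S$ fall into four classes:

- items in partly selected blocks, of which there are at most $2\zeta R$;
- items in fully selected blocks for which the line is not heavy, at most $\eta|S|$;
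- items from the last $\tau$ batches whose direction sets contain the line's direction, at most $\tau|Y|$;
- items counted by durable pairs on that line.

Each line contains a $1/Q$ fraction of the histories. Summing over the pool and averaging gives

$$
\mathbb E\,V_{W'}\le\eta+\frac{2W'}{2^R}+\eta+\frac{\tau W'}R+\frac{\mathbb EN}{QM}.
$$

For $W'\le\eta R/\tau$, this is at most $6\eta\le\delta$. Since $\ln n=O_\eta(R)$, part (a) follows. ∎

### A.3 Proof of Theorem 1(b)

**Instance.** Take $G=1/\eta$ batches. Let $|Y|=M$ be any positive multiple of $\zeta$, and choose a prime $Q\in[M,2M]$. Then $n=GQM\le2GM^2$. Put $\kappa=\eta/(2\zeta G)$, so that $M\ge\kappa\sqrt n$.

Fix $G$ directions. Histories are the $GQ$ lines with these directions, distributed uniformly. Order the directions uniformly at random as $\xi_1,\dots,\xi_G$, and put $\Delta_j=\{\xi_j,\dots,\xi_G\}$. An item of batch $j$ is relevant to the lines through it with directions in $\Delta_j$.

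In hindsight, group batch $j$ by lines of direction $\xi_j$. Every history then has a prefix set of $M$ relevant items, so $\mathrm{OPT}_1(n)=1$.

**Changed identifiers.** Blocks are defined by the identifiers held at the end of their batch. Call an item *moved* if its identifier changes later. Call a block *spoiled* if more than half its items are moved. At most $3\kappa n$ items are moved or lie in spoiled blocks. Each is relevant to at most a $1/Q$ fraction of histories. Together they contribute at most $3\kappa G\le\eta$ to $V_{W'}$.

**The other items.** Fix a history $\lambda$ and its pool, and consider unmoved items in unspoiled blocks. Partly selected blocks contribute at most $2\zeta GW'\le\eta M$ items.

A fully selected unspoiled block puts at least $\zeta/2$ items in the pool, so there are at most $2M/\zeta$ such blocks. Those for which $\lambda$ is not heavy contribute at most $2\eta M$ relevant items.

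Let $N_j(\lambda)$ be the sum of $|B\cap\lambda|$ over the blocks of batch $j$ for which $\lambda$ is heavy. Set it to zero if the direction of $\lambda$ is outside $\Delta_j$. The remaining relevant pool items number at most $\min\{M,\sum_jN_j(\lambda)\}$.

Let $s_{j,\xi}$ be the average of $N_j(\lambda)/M$ over lines of direction $\xi$. By concavity,

$$
V_{W'}\le4\eta+\frac1G\sum_{i=1}^G\min\Big\{1,\sum_{j\le i}s_{j,\xi_i}\Big\}.
$$

**Averaging over the order.** Lemma 4 gives $\sum_\xi s_{j,\xi}\le1+\eta$. These numbers are fixed at the end of batch $j$. Conditionally on everything seen by then, each $\xi_i$ with $i\ge j$ is uniform in $\Delta_j$. Hence

$$
\mathbb E\,s_{j,\xi_i}\le\frac{1+\eta}{G-j+1}.
$$

For $i<G$, we have $\sum_{j\le i}1/(G-j+1)\le-\ln(1-i/G)$. The function $\min\{1,-\ln(1-x)\}$ is nondecreasing, is bounded by one, and has integral $1-1/e$ over $[0,1]$. Jensen's inequality and comparison with this integral give

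$$
\mathbb E\,V_{W'}\le4\eta+(1+\eta)\Big(1-\frac1e+\frac1G\Big)\le1-\frac1e+7\eta.
$$

Taking the smaller of the two values of $\kappa$ completes Theorem 1. ∎

## Appendix B: Proofs of the Guarantees

Assume $M>W'$ and put $b=\lceil\varepsilon M/W\rceil$. The parameter choices imply

$$
\varepsilon^{-3}\le q_0\le\frac{\varepsilon^2M}4,\qquad
q\le\min\Big\{\frac{\varepsilon^4b}{50\ell^2},\frac M{50}\Big\},\qquad
q_0\le a\le(1+2\varepsilon)q_0,\qquad
\frac M{q_0}\le W'.
\tag{3}
$$

In particular $a\le M$, which gives the stated identifier length. Fix a time $T$. With $w_t=\sum_Ay_Am_{tA}f_A$, define

$$
X=\sum_{t\le T}\|w_t\|,\qquad
H=\sum_{t\le T}\langle g_t,w_t\rangle,\qquad
\Phi=\sum_\sigma y_\sigma\|f_\sigma\|,
$$

where $\Phi$ is evaluated at the end of step $T$. The fractional value of the closed drafts at $h$ is

$$
F(h)=\frac1M\max\Big\{\sum_{A\text{ closed}}z_Ay_As_Av_A(h)\ :\ z_A\in[0,1],\ \sum_{A\text{ closed}}z_Ay_As_A\le M\Big\}.
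\tag{4}
$$

Note that $0\le F\le1$. We compare $H$ with hindsight, then $F$ with $H$, and finally the issued identifiers with $F$. Lemmas 5–7 hold for any prices in $[0,1]$.

### B.1 Unfinished drafts and audience updates

**Lemma 5 (Waste).** $q\Phi\le\frac\varepsilon3(M+X)$.

*Proof.* The potential starts at $\varepsilon/n$. Closing $A$ raises it by at most $\gamma y_A\|f_A\|$. Since $f_{\sigma t}\le2f_\sigma$, creating children multiplies it by at most $1+2/n$ per step. Over all steps this factor is at most $e^2<8$.

Closed drafts have $s_A\ge q$, so $q\sum_{A\text{ closed}}y_A\|f_A\|\le X$. Therefore

$$
q\Phi\le\frac{8\varepsilon q}n+8\gamma X\le\frac\varepsilon3(M+X).\qquad∎
$$

**Lemma 6 (Few updates).** Let $D\subseteq\mathcal H$ have mass $\mu\ge\varepsilon/n$. Start from $f\equiv\varepsilon/n$ and process any sequence of functions $g$ with $|g|\le1+\varepsilon$. Whenever

$$
\langle g,f\rangle<\langle g,\mathbf 1_D\rangle-3\varepsilon\mu,
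\tag{5}
$$

replace $f$ by $\min\{1,(1+\varepsilon g)f\}$. At most $k$ replacements occur.

*Proof.* Let $\Psi(f)=\langle\mathbf 1_D,\ln(1/f)\rangle+\|f\|-\mu$. It is nonnegative because $x-\ln x\ge1$, and initially it is at most $\ell\mu$.

Truncating values at one cannot increase $\Psi$. Also $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $g^2\le2$. A replacement therefore changes $\Psi$ by at most

$$
-\varepsilon\langle g,\mathbf 1_D\rangle+2\varepsilon^2\mu+\varepsilon\langle g,f\rangle<-\varepsilon^2\mu.
$$

So there are at most $\ell/\varepsilon^2=k$ replacements. ∎

### B.2 Comparison with hindsight

Fix an optimal assignment of the first $T$ items and an optimal pool for each history. Sort the items by these identifiers and cut them into *groups* of $b$ consecutive items, leaving fewer than $b$ ungrouped at the end.

For a group $C$, let $D_C$ be the set of histories whose pool contains all of $C$. Put $d_t=\mathbf 1_{D_C}$ for $t\in C$, and $d_t=0$ for ungrouped items.

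Each prefix set is an interval of the sorted order. All but at most $2(b-1)\le2\varepsilon M/W$ of its items lie in groups that it fully contains. Hence

$$
\sum_{t\le T}d_t(h)\le M\ \text{ for all }h,
\qquad
\sum_{t\le T}\langle r_t,d_t\rangle\ge M\,\mathrm{OPT}_W(T)-2\varepsilon M.
\tag{6}
$$

**Lemma 7 (Gain).**

$$
H\ge M\,\mathrm{OPT}_W(T)-\sum_{t\le T}\langle\beta_t,d_t\rangle-8\varepsilon M.
$$

*Proof.* Every step has $\langle g_t,w_t\rangle\ge0$, because only candidates of positive gain are used. Items that are ungrouped, or whose group has $\pi(D_C)<\varepsilon/n$, contribute at most $\varepsilon\le\varepsilon M$ in total to $\sum_t\langle r_t-\beta_t,d_t\rangle$.

Fix any other group $C$, and write $D=D_C$ and $\mu=\pi(D)$. We follow one candidate through time, starting from $\varnothing$. At a step $t\in C$ where $g_t$ and the followed audience $f_\sigma$ satisfy (5), we switch to $\sigma t$ at the end of the step. By Lemma 6 there are at most $k$ switches, so every child we need exists.

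Call a step $t\in C$ *slow* if the followed candidate has weight less than one and item $t$ has membership one in its draft.

*Steps that are neither slow nor switches.* At such a step $t\in C$, we claim that $\langle g_t,w_t\rangle\ge\langle g_t,f_\sigma\rangle$. There are three cases.

- If the gain of $\sigma$ is nonpositive, the claim is immediate.
- If the gain is positive and the membership is less than one, the whole unit $u$ was spent on candidates with at least that gain.
- If the membership is one, then $y_\sigma=1$ and $\sigma$ received the whole unit.

Since (5) fails at this step,

$$
\langle g_t,w_t\rangle\ge\langle g_t,\mathbf 1_D\rangle-3\varepsilon\mu
=\langle r_t-\beta_t,d_t\rangle-4\varepsilon\mu.
$$

*Counting slow steps.* A draft contains at most $q$ items of membership one. It therefore suffices to count the drafts of weight less than one that are open while their candidate is followed.

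For each of the at most $k+1$ followed candidates, at most one such draft is still open when we stop following it. At most one more closes and brings the weight to one. Every remaining draft closes and multiplies the followed weight by exactly $1+\gamma$.

The followed weight starts at one and never exceeds one. It decreases only at switches, where it is divided by $n$. So the number of these multiplications is at most

$$
\frac{k\ln n}{\ln(1+\gamma)}\le\frac{48k\ell}\varepsilon.
$$

By (3), the number of switches and slow steps is at most

$$
k+q\Big(2k+2+\frac{48k\ell}\varepsilon\Big)\le\frac{50q\ell^2}{\varepsilon^3}\le\varepsilon b.
$$

At each of them, $\langle g_t,w_t\rangle\ge0\ge\langle r_t-\beta_t,d_t\rangle-\mu$.

*Summing.* The total shortfall on $C$ is at most $5\varepsilon b\mu$. By (6), $\sum_Cb\,\pi(D_C)\le M$. Hence

$$
H\ge\sum_t\langle r_t-\beta_t,d_t\rangle-6\varepsilon M,
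$$

and the second inequality in (6) finishes the proof. ∎

### B.3 Fractional value under arbitrary order

**Lemma 8.** With prices (1), $\ \|F\|\ge(1-1/e)\,\mathrm{OPT}_W(T)-9\varepsilon$.

*Proof.* These prices are nondecreasing in time. Let $t_A$ be the step at which draft $A$ closes.

*Charging closed drafts.* Fix $h$ and omit it from the notation. In (4), take drafts in decreasing order of $v_A$ with $z_A=f_A$, scaling down the last one if the budget runs out. This shows that

$$
F\ge\int_0^1\min\{1,\Lambda_T(\theta)\}\,d\theta.
$$

Since $\varphi\ge0$,

$$
v_A-\beta_{t_A+1}\le\int_0^{v_A}\big(1-\varphi(\Lambda_{t_A}(\theta))\big)\,d\theta.
$$

For fixed $\theta$, order the drafts with $v_A\ge\theta$ by closing time. Then $\Lambda_{t_A}(\theta)$ is at least their cumulative volume up to and including $A$. Because $1-\varphi$ is nonincreasing,

$$
\sum_{A:v_A\ge\theta}x_A\big(1-\varphi(\Lambda_{t_A}(\theta))\big)
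\le\int_0^{\Lambda_T(\theta)}(1-\varphi(x))\,dx
=\frac e{e-1}\min\{1,\Lambda_T(\theta)\}-\varphi(\Lambda_T(\theta)).
$$

Integrating over $\theta$ gives

$$
\sum_{A\text{ closed}}x_A(v_A-\beta_{t_A+1})\le\frac e{e-1}F-\beta_{T+1}.
\tag{7}
$$

*Open drafts and outdated prices.* By definition,

$$
H+\varepsilon X=\sum_Ay_A\sum_{t\le T}m_{tA}\langle r_t-\beta_t,f_A\rangle.
$$

Open drafts have size less than $q$, so they contribute at most $q\Phi$.

In each closed draft, replace $\beta_t$ by $\beta_{t_A+1}$. The drafts of one candidate $\sigma$ occupy disjoint time intervals, so their price increases sum to at most one at every history. Each has size at most $2q$ and weight at most the final $y_\sigma$. The replacement therefore lowers the sum by at most $2q\Phi$ in total.

After the replacement, the closed drafts contribute $M$ times the average over $h$ of the left side of (7). Lemma 5 gives $3q\Phi\le\varepsilon(M+X)$, so

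$$
H\le\frac e{e-1}M\|F\|-M\|\beta_{T+1}\|+\varepsilon M.
$$

Monotonicity of prices and (6) give $\sum_t\langle\beta_t,d_t\rangle\le M\|\beta_{T+1}\|$. Comparing with Lemma 7, the price terms cancel, and

$$
\frac e{e-1}\|F\|\ge\mathrm{OPT}_W(T)-9\varepsilon.\qquad∎
$$

### B.4 Fractional value under random order

**Lemma 9.** With prices (2), uniformly random order and $T=n$, $\ \mathbb E\|F\|\ge\mathrm{OPT}_W(n)-12\varepsilon$.

*Proof.* Fix $h$. Put $S=\sum_tw_t$ and $e_t=w_t-M/n$, so that $e_t^2\le w_t+M/n$. For $\theta\in[0,1]$, projection gives

$$
(\beta_{t+1}-\theta)^2\le(\beta_t-\theta)^2+2\varepsilon(\beta_t-\theta)e_t+\varepsilon^2e_t^2.
$$

Sum over $t$ with $\theta=\mathbf 1\{S>M\}$ to obtain

$$
(S-M)_+\le\sum_t\beta_te_t+\frac1{2\varepsilon}+\frac\varepsilon2(S+M).
$$

In (4), start from $z_A=f_A$ and scale down until the budget holds. This loses at most $(S-M)_+$ relevance. Open drafts account for at most $q\Phi$ relevance on average over $h$. Using Lemma 5 and $M\ge\varepsilon^{-2}$,

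$$
\begin{aligned}
M\|F\|&\ge\sum_t\langle r_t,w_t\rangle-q\Phi-\|(S-M)_+\|\\
&\ge H+\varepsilon X+\frac Mn\sum_t\|\beta_t\|-\frac{5\varepsilon}6(M+X)-\frac1{2\varepsilon}\\
&\ge H+\frac Mn\sum_t\|\beta_t\|-2\varepsilon M.
\end{aligned}
\tag{8}
$$

Attach the functions $d_i$ of Section B.2 to the items before they are shuffled. Let $\bar d_t(h)$ be their average over the $j=n-t+1$ items that remain just before step $t$. The price $\beta_t$ depends only on earlier arrivals, so

$$
\mathbb E\langle\beta_t,d_t\rangle=\mathbb E\langle\beta_t,\bar d_t\rangle.
$$

The remaining items form a uniform sample of size $j$ without replacement. By (6), $\bar d_t(h)$ has mean at most $M/n$ and variance at most $M/(nj)$. Since $0\le\beta_t\le1$,

$$
\mathbb E\sum_t\langle\beta_t,d_t\rangle
\le\frac Mn\,\mathbb E\sum_t\|\beta_t\|+\sum_{j=1}^n\sqrt{\frac M{nj}}.
$$

The last sum is at most $2\sqrt M\le2\varepsilon M$. Combining this with (8) and Lemma 7 proves the lemma. ∎

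### B.5 Rounding

Put $W_0=\lfloor M/a\rfloor$. By (3), $W_0\le M/q_0\le W'$. Every bucket holds at most $a$ items, so any $W_0$ buckets form a $(W',M)$-pool.

**Lemma 10.** Fix the arrival sequence and a history $h$. At time $T$, the $W_0$ best buckets for $h$ have expected total relevance at least $M(F(h)-7\varepsilon)$.

*Proof.* Given the sequence, all drafts and memberships are deterministic.

*Storing an item.* Fix a bucket of a draft $A$ and condition on its being active. The other buckets contribute to $Z_t$ a sum of independent terms. This sum has mean at most $1$ and variance at most $1/\rho=\varepsilon^2$. The fixed bucket adds at most $\varepsilon^2$. Hence

$$
\mathbb E\frac1{\max\{1,Z_t\}}\ge1-\mathbb E(Z_t-1)_+\ge1-2\varepsilon.
$$

Given all activations, requests of different items are independent. The number of other items requesting the fixed bucket has mean and variance at most $(q+1)/\rho\le q_0+1$. By Chebyshev's inequality, it reaches $a$ with probability at most $1/(\varepsilon^2(q_0+1))\le\varepsilon$.

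Unconditionally, item $t$ is therefore stored in this bucket with probability at least $(1-3\varepsilon)\,y_Am_{tA}/\rho$.

*Selecting buckets.* Let $(z_A)$ attain (4). For the analysis, mark each bucket of each closed draft $A$ independently with probability $z_A$. By the preceding bound, the active marked buckets have expected relevance at least $(1-3\varepsilon)MF(h)$.

Their number $N$ is a sum of independent indicators. Its mean and variance are at most

$$
\rho\sum_Az_Ay_A\le\frac{\rho M}q=\frac M{q_0}.
$$

Discard buckets until at most $W_0$ remain. By (3), the expected relevance lost is at most

$$
a\,\mathbb E(N-W_0)_+
\le a\Big(\frac M{q_0}-W_0+\sqrt{\frac M{q_0}}\Big)
\le2\varepsilon M+a+2\sqrt{q_0M}
\le4\varepsilon M.
$$

Since $F(h)\le1$, the lemma follows. ∎

**Proof of Theorem 2.** Average Lemma 10 over $h$. Lemma 8 then gives part (a). Averaging also over the arrival order and applying Lemma 9 gives part (b). ∎

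**Proof of Corollary 3.** Recall equals $M\bar p$ times pool precision. By Lemmas 8 and 10, the $W_0$ buckets of largest target mass have expected recall at least

$$
(1-1/e)\,R_W^*(T)-16M\bar p\,\varepsilon.
$$

This also holds when $M\le W'$, where $a=1$ and $W_0=M$.

At each depth, fewer than $W'/\varepsilon$ prefixes have target mass above $\varepsilon/W'$. If a bucket has mass above this threshold, so do all its ancestors. By induction on depth, it survives in the beam. Keeping the $W_0$ most probable live buckets therefore loses at most $W_0\varepsilon/W'\le\varepsilon$ further recall. ∎
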